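# Beyond Flow Sampling: The Information Rate of a Bounded Memory for the Flow Size Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine, up to a constant factor, the smallest mean square error with which any method holding $M$ bits can estimate the proportion $\theta_k$ of flows with $k$ packets. Traffic is a stationary Poisson cluster process with flagged first packets and i.i.d. in-flow gaps independent of flow size. The mean size is bounded and $\theta_1,\dots,\theta_{k+2}$ are bounded away from zero. Constants depend on these bounds and on $k$, but not on the load, the memory or the gap distribution. If $M$ is at least polylogarithmic in the number of flows, and the measurement time $T$ exceeds the median gap by a logarithmic factor, the optimal error is of order $1/(TR_k)$ for an explicit rate $R_k$. It is attained by a new method, the Eviction Cascade, whose tuning needs the flow rate and gap distribution only to within a factor of two. For gaps of bounded density, no method exceeds the order of information collected by Flow Sampling. For gamma gaps of shape $\gamma<1$, the optimal information grows with the load $\alpha$ as $\alpha^{(1-\gamma)^k}$, up to a logarithmic factor which we also determine. Flow Sampling is then suboptimal by an unbounded factor for every fixed $k$.

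**Index Terms**—Fisher information, flow size distribution, Poisson cluster processes, sampling methods, sketching, streaming lower bounds.

## I. INTRODUCTION

A router sees far more flows than it can remember, so the distribution of the number of packets per flow must be estimated from a small summary. Summaries have been built by sampling, by sketching, and by combinations of the two. This paper asks how much information the best possible summary can collect.

Tune and Veitch [2] compared sampling methods through their Fisher information and found Flow Sampling (FS), which keeps randomly chosen flows intact, to be the best of those considered. In [1] they studied the counter sketch of Kumar et alia [3] and the Eviction Sketch of Ribeiro et alia [4]. They showed that an overloaded counter array loses information, and tuned two hybrid, or *skampling*, methods to approach FS without a flow-table. How sampling and sketching are best combined was left open. FS serves as the ideal throughout that work, but it is compared only with particular methods, in a model where packet timing plays no role and flows do not expire.

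We allow every method that fits in $M$ bits, and we let flows come and go. The traffic is the Bartlett–Lewis cluster process, proposed for backbone links by Hohn, Veitch and Abry [5]. Flows start at Poisson times, and the packets of a flow are separated by i.i.d. gaps, independent of its size. As in [1], first packets can be recognized. Flow sizes need a finite mean but may have infinite variance. Our bounds are up to constants that depend on the target size $k$, on a bound for the mean, and on a lower bound for the first $k+2$ size probabilities.

Our first contribution is a converse. However a method encodes its memory, it collects no more information about $\theta_k$, up to a constant, than a table with timeouts that follows flows across $k$ successive gaps. The converse also prices the flow key. If a fraction $q$ of flows survives the first timeout, each entry costs about $1+\ln(1/q)$ bits, and no keyless design avoids this cost.

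Our second contribution is a method that meets the converse, the Eviction Cascade (EC), under mild lower bounds on the memory and measurement time. It admits many flows and evicts them quickly. The few that send another packet in time move to a later stage, where they can be held for longer. The bias due to eviction is measured from the traffic itself, and the bias due to fingerprint collisions is cancelled exactly.

Together these results show when the FS benchmark can be beaten, and by how much. Let $G$ be the gap distribution function. The benchmark is of optimal order at all loads exactly when $G(\tau)=O(\tau\ln(1/\tau))$ near zero. If instead $G(\tau)\asymp\tau^\gamma$ with $0<\gamma<1$, then at load $\alpha$ the optimum exceeds it by a factor of order
$$\alpha^{(1-\gamma)^k}\big/(\ln\alpha)^{1-(1-\gamma)^k}.$$
This case is not exotic: Rahman et alia [6], drawing on an empirical study, use gamma gaps of shape $0.6$. Additional load, which ruins a counter array, therefore helps an optimal method. The gain relies on timing being independent of size. We prove that no method can guarantee it over long intervals if a slight unknown dependence is allowed.

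For worst-case packet order, Chen, Indyk and Woodruff [7] showed that memory of order $\epsilon^{-2}$, apart from a logarithmic term, is necessary and sufficient to estimate a fixed number of the $\theta_k$ to accuracy $\epsilon$. Such a bound does not describe how information accumulates as flows expire. Memory bounds for i.i.d. streams appear in [10]–[12], the last by way of the Fisher information of the final state. In those streams the chance that an item recurs does not depend on when it was last seen. We know of no earlier converse for cluster traffic that covers all methods.

Several ingredients are borrowed. We reduce to the correlation of two bits, as in Hadar et alia [8], and treat the score as a conditional expectation, as in Barnes et alia [9]. Promotion through stages, and the value of timeouts for bursty requests, are familiar from caching [13], [14]. Correcting for random eviction by a survival probability was used for delay measurement in [15]. Our cancellation of collisions applies the randomized telescoping sum of Rhee and Glynn [16].

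Section II gives the model and the main theorem. Section III proves the converse, Section IV defines and analyzes EC, and Section V compares the optimum with FS. Section VI concludes. Two calculations are left to the Appendix.

## II. TRAFFIC, FS, AND FISHER INFORMATION

### A. Modeling Framework

Flows start at the points of a Poisson process of rate $\lambda$ on $\mathbb R$. Each has a key uniform on $[0,1]$, a size with distribution $\boldsymbol\theta=(\theta_1,\theta_2,\dots)$, and i.i.d. gaps with distribution function $G$, where $G(0)=0$. All these variables are independent. A packet reveals its time, its key, and whether it is the first of its flow (a SYN).

Packets are observed during $[0,T]$. We write $X$ for a generic gap and put
$$N=\lambda T,\qquad \mu=\inf\{x:G(x)\ge 1/2\},\qquad \bar\theta_j=\sum_{n>j}\theta_n .$$

Fix $k\ge1$, $0<w\le 1/(2k+4)$ and $D\ge k+2$. Let $\Theta$ be the set of distributions with mean at most $D$ and with $\theta_n\ge w$ for $n\le k+2$. Unless stated otherwise, $C$ denotes a constant depending only on $k,w,D$, whose value may change from line to line.

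### B. Methods and their Fisher Information

**Definition:** An *$M$-bit method* has a random seed $\xi$, independent of the traffic, and a state $S_t\in\{0,1\}^M$ which ignores packets before time $0$. For $s<t$, the state $S_t$ is a measurable function of $\xi,s,t,S_s$ and the packets in $[s,t)$. The estimate is a function of $(\xi,S_T)$.

The seed, the clock and computation are free, and the method may be designed with knowledge of $\lambda$ and $G$. The sampling, sketching and skampling methods of [1], when held in $M$ bits, are all of this form.

Let $\mathbf v=\mathbf e_k-2\mathbf e_{k+1}+\mathbf e_{k+2}$. Moving $\boldsymbol\theta$ along $\mathbf v$ changes $\theta_k$ but preserves the flow and packet rates. We write $J_k(\boldsymbol\theta)$ for the Fisher information of $(\xi,S_T)$ about $z$, at $z=0$, in the family $\boldsymbol\theta+z\mathbf v$. Only finitely many flows have a packet in $[0,T]$, and they form a Poisson process, so this family is smooth.

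We use three standard facts.

- The score of a statistic is the conditional expectation of the score of the complete data.
- *Mecke's formula* [17]. For a Poisson process $\zeta$ of intensity $\Lambda$, $\mathbb E\sum_{\omega\in\zeta}f(\omega,\zeta)=\int\mathbb E f(\omega,\zeta\cup\{\omega\})\,\Lambda(d\omega)$.
- *The van Trees inequality* [18]. If a smooth family on $|z|\le z_0$ has Fisher information at most $J$, every estimator of $z$ has worst-case mean square error at least $1/(J+\pi^2/z_0^2)$.

### C. The Flow Sampling Benchmark

FS with sampling probability $p_f$ estimates $\theta_k$ with variance of order $1/(p_f\lambda T)$. A fraction at least $w$ of its flows hold a record throughout a first gap, whose mean is at least $\mu/2$. The mean number of records is therefore at least $p_f\lambda w\mu/2$. Even at one bit per record, FS thus collects flows at rate at most $CR_{\rm FS}$, where
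$$R_{\rm FS}=\min\{\lambda,\ M/\mu\}.$$
We call $\alpha=\lambda\mu/M$ the *load*. The benchmark stops growing at $\alpha=1$.

### D. The Information Rate

For $G(\tau)>0$ let $b(\tau)=1+\ln(1/G(\tau))$.

**Definition:** The *information rate of order $k$* is
$$R_k=\sup\ r\,G(\tau_1)\cdots G(\tau_k),\tag{1}$$
the supremum being over $0<r\le\lambda$ and $\tau_1,\dots,\tau_k$, with each $G(\tau_i)>0$, such that
$$b(\tau_1)\,\tau_i\ r\prod_{j<i}G(\tau_j)\le M,\qquad i=1,\dots,k.\tag{2}$$

To interpret this, admit flows at rate $r$ to a table whose $i$-th stage has timeout $\tau_i$ and whose entries cost $b(\tau_1)$ bits. Then (2) says that each stage fits in memory, and (1) is the rate at which long enough flows pass through all stages.

Put $R_0=\lambda$. Dropping the last stage, and taking all $\tau_i=\mu$, give respectively
$$R_k\le R_{k-1}\le\lambda,\qquad R_k\ge 2^{-k-1}R_{\rm FS}.\tag{3}$$
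Scaling $r$ shows that dividing $M$ by a constant $c\ge1$ divides $R_k$ by at most $c$.

**Theorem 1:** There is a constant $C=C(k,w,D)$ such that, for all $G,\lambda,T,M$ with
$$N\ge C,\qquad T\ge C\mu\ln N,\qquad M\ge C\ln^3N,\tag{4}$$
we have
$$\frac{1}{C\,TR_k}\ \le\ \inf_{M\text{-bit methods}}\ \sup_{\boldsymbol\theta\in\Theta}\ \mathbb E(\hat\theta_k-\theta_k)^2\ \le\ \frac{C}{TR_k}.$$

By (3), conditions (4) make $TR_k$ larger than any prescribed constant once $C$ is large enough. The two bounds are proved in Sections III and IV.

## III. THE INFORMATION CAPACITY OF $M$ BITS

**Theorem 2:** For all $G,\lambda,T,M$, every $M$-bit method satisfies $J_k(\boldsymbol\theta)\le C\,TR_k$ on $\Theta$. Here $C$ depends only on $k$ and $w$.

This gives the lower bound of Theorem 1. Take $\boldsymbol\theta$ uniform on $\{1,\dots,k+2\}$. The segment $\boldsymbol\theta+z\mathbf v$, $|z|\le w/2$, lies in $\Theta$, and the van Trees inequality applies.

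The proof shows that information about $\theta_k$ arises only from carrying one bit of a flow across $k$ gaps. We measure how much of that bit the state holds, and show that this quantity obeys the constraints of a table with timeouts. Fisher information averages over the seed, so we fix $\xi$ throughout.

### A. Probes

A *probe* consists of a key $K$, two signs $B,E\in\{\pm1\}$, and times $t_0<\dots<t_{k+1}$ whose gaps $X_i=t_{i+1}-t_i$ are i.i.d. with law $G$. It has packets at $t_1,\dots,t_k$. It has a packet at $t_0$ if $B=+1$, and one at $t_{k+1}$ if $E=+1$. Its earliest packet is a SYN. Its *end time* is $t_{k+1}$, whether or not a packet is sent then. The end time of any other flow is the time of its last packet.

With fair independent signs, a probe is a flow of size $k$, $k+1$ or $k+2$, with probabilities $\frac14,\frac12,\frac14$. We can therefore split the traffic into probes, arriving at rate $w\lambda$, and independent *ordinary* flows. Ordinary flows of each size $n\le k+2$ arrive at rate at least $w\lambda/2$. By translation invariance, any $t_i$ may be regarded as the Poisson arrival time of a probe.

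For a Borel set $\mathcal X\subset(0,\infty)$, give the signs the conditional law
$$\tfrac14\big(1+\rho BE\,1\{X_1\in\mathcal X\}\big).\tag{5}$$
Let $J^{\mathcal X}$ be the Fisher information of $S_T$ about $\rho$ at $\rho=0$. For $\mathcal X=(0,\infty)$, (5) changes $\boldsymbol\theta$ to $\boldsymbol\theta+(w\rho/4)\mathbf v$, and so
$$J_k=16\,J^{(0,\infty)}/w^2.\tag{6}$$
The law of everything except $E$ is free of $\rho$. Hence only probes ending in $[0,T]$ contribute to the score, and $J^{\mathcal X}\le w\lambda T$. All expectations below are at $\rho=0$.

### B. The Memory Budget

Let $\mathcal L_t$ consist of the end times of all probes, together with the full description of every probe or ordinary flow ending at or after $t$. Put $Z_t=(S_t,\mathcal L_t)$.

Let $\omega$ be a finite set of extra packets, inserted into the traffic but not recorded in $\mathcal L_t$. Write $p_t^\omega$ for the resulting density of $Z_t$, with respect to counting measure times the law of $\mathcal L_t$, and put $p_t=p_t^\emptyset$. Integrals of densities refer to this measure. Two properties follow from the definitions.

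- **(P1)** $p_t^\omega$ depends only on the packets of $\omega$ in $[0,t)$.
- **(P2)** For $s<t$, $Z_t$ is a function of $Z_s$ and the packets of $\omega$ in $[s,t)$.

A method cannot tell an idle flow from one that has ended. The next lemma bounds what it remembers about ended flows, and we shall apply it to idle probes.

**Lemma 3:** Let $n\le k+2$, and let $\omega_s$ be a random flow of size $n$ whose last packet is at time $s$. For $t\le T$,
$$\lambda\int_{-\infty}^t\mathbb E\,\mathrm{KL}(p_t^{\omega_s}\|p_t)\,ds\le 2M/w .$$

*Proof:* Among the ordinary flows of size $n$ ending in $[t-u,t)$, take a Poisson subprocess $\zeta$ of rate $w\lambda/2$, with intensity measure $\Lambda$. It is independent of $\mathcal L_t$, so $I(\zeta;Z_t)=I(\zeta;S_t\mid\mathcal L_t)\le M$ nats.

Let $g(\omega,z)$ be bounded. Apply the Donsker–Varadhan inequality $\mathrm{KL}(P\|Q)\ge\mathbb E_Pf-\ln\mathbb E_Qe^f$, given $Z_t$, to $f=\sum_{\omega\in\zeta}g(\omega,Z_t)$. Mecke's formula and the Poisson exponential formula give
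$$M\ge\int\!\!\int\big[p_t^\omega g-p_t(e^{g}-1)\big]\,\Lambda(d\omega).$$
Take $g=\ln(p_t^\omega/p_t)$, clipped to $[-j,j]$. The bracket is nonnegative, and as $j\to\infty$ it increases to $p_t^\omega\ln(p_t^\omega/p_t)-p_t^\omega+p_t$. Thus $\int\mathrm{KL}(p_t^\omega\|p_t)\Lambda(d\omega)\le M$. Now let $u\to\infty$. ∎

### C. From Fisher Information to Occupancy

For densities $p,p',p''$ and $\nu\ge1$ define
$$F_\nu(p,p';p'')=\int\frac{(p-p')^2}{p+p'+\nu p''}\ \le 2 .$$
By the Cauchy–Schwarz inequality, $F_\nu$ cannot increase when the same map is applied to all three laws. We take $\nu(x)=G(x)^{-1/2}$. Then $b(x)=1+2\ln\nu(x)$, and $\mathbb E\,\nu(X)\le2$ because $\Pr\{G(X)\le u\}\le u$.

Fix the key and the times $t_1,t_2,\dots$ of an additional probe. For $1\le i\le k$, let $p^\pm_{i,t}$ be the density of $Z_t$ when its packets up to and including $t_i$ are inserted, with $B=\pm1$, averaged over $X_0$. Let $\bar p_{i,t}$ be the average of $(p^+_{i,t}+p^-_{i,t})/2$ over $X_1$, where $t_1=t_2-X_1$ varies and $K,t_2,t_3,\dots$ are held fixed. The *occupancy* of the probe is
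$$\phi_i(t)=F_{\nu(X_1)}(p^+_{i,t},p^-_{i,t};\bar p_{i,t})\quad(t\le T),\qquad \phi_i(t)=0\quad(t>T).$$
We use it for $i\ge2$ and $t\ge t_i$, and for $i=1$ and $t=t_2$. It vanishes for $t\le0$. For $i\ge2$, (P1) and (P2) give
$$\phi_i(t_i)=\phi_{i-1}(t_i),\qquad \phi_i(t)\ \text{is non-increasing in } t\ge t_i,\tag{7}$$
since the packets inserted from $t_2$ onward are the same in all three laws.

The rate at which occupancy crosses the $i$-th gap, given the first gap, is
$$a_i(x)=\frac\lambda T\int_{\mathbb R}\mathbb E\big[\phi_i(t_{i+1})\mid X_1=x\big]\,dt_{i+1}\ \le 2\lambda .$$

**Lemma 4:** $J^{\mathcal X}\le wT\int_{\mathcal X}a_k\,dG$.

*Proof:* Condition on the end times of all probes, and let $s_1<\dots<s_n$ be those in $[0,T]$. Let $K_j$, $E_j$ and $B_j'$ be the values of $K$, $E$ and $B1\{X_1\in\mathcal X\}$ for the probe ending at $s_j$. Put $U_j=\sum_{i\le j}B_i'E_i$. The complete score is $U_n$.

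Let $\mathcal F_j^-$ be generated by the probe end times, $S_{s_j}$, $K_j$, and all flows and probes ending after $s_j$. Let $\mathcal F_j$ include $E_j$ as well. Every packet from time $s_j$ onward is determined by $\mathcal F_j$. Hence $\mathcal F_{j+1}\subset\mathcal F_j$, and $S_T$ is $\mathcal F_n$-measurable.

The fair sign $E_j$ is independent of $(\mathcal F_j^-,U_{j-1},B_j')$, so
$$\mathbb E[U_j|\mathcal F_j]=\mathbb E[U_{j-1}|\mathcal F_j^-]+E_j\,\mathbb E[B_j'|\mathcal F_j^-],$$
and the two terms are orthogonal. Since $\mathcal F_j^-\subset\mathcal F_{j-1}$, induction gives
$$J^{\mathcal X}\le\mathbb E\sum_j\big(\mathbb E[B_j'|\mathcal F_j^-]\big)^2 .$$

Conditioning also on the times $t_2,\dots,t_k$ of probe $j$ can only increase the right side. Mecke's formula then gives
$$J^{\mathcal X}\le w\lambda\int_0^T\mathbb E\int\frac{\big(\mathbb E_{X_1}[1_{\mathcal X}(X_1)(p^+-p^-)]\big)^2}{4\bar p}\ dt_{k+1},$$
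where the densities have subscripts $(k,t_{k+1})$. By Cauchy–Schwarz, the numerator is at most
$$\mathbb E_{X_1}\Big[1_{\mathcal X}(X_1)\frac{(p^+-p^-)^2}{p^++p^-+\nu\bar p}\Big]\cdot\mathbb E_{X_1}\big[p^++p^-+\nu\bar p\big].$$
The last factor is at most $4\bar p$, and the result follows. ∎

### D. Occupancy Behaves Like a Table

The next inequality, proved in Appendix A, is the source of the price $b$ per entry.

**Lemma 5:** $(1+2\ln\nu)\,F_\nu(p,p';p'')\le120\,[\mathrm{KL}(p\|p'')+\mathrm{KL}(p'\|p'')]$.

Define
$$\Phi_A(r)=\sup_{\tau>0}\ \min\{r,A/\tau\}\,G(\tau),$$
and let $V(r,A)$ be the result of applying $\Phi_A$ to $r$ a total of $k-1$ times. Both functions are non-decreasing in $r$ and $A$, homogeneous of degree one in $(r,A)$, and at most $r$.

**Lemma 6:** We have $a_k\le a_1$. There is a function $h\ge0$ such that
$$a_k(x)\le2^{k-1}V(a_1(x),h(x)),\qquad \int bh\,dG\le480kM/w.$$

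*Proof:* For $2\le i\le k$ and $s\ge0$ put
$$y_i(x,s)=\frac\lambda T\int_{\mathbb R}\mathbb E[\phi_i(t_i+s)\mid X_1=x]\,dt_i,\qquad h(x)=\sum_{i=2}^k\int_0^\infty y_i(x,s)\,ds .$$
By (7), $y_i(x,\cdot)$ is non-increasing and starts at $a_{i-1}(x)$. The function $\phi_i$ does not depend on $X_i$, so $a_i(x)=\int y_i(x,s)\,dG(s)$. In particular $a_i\le a_{i-1}$.

Let $y$ be any non-increasing function with $0\le y\le a$ and $\int_0^\infty y\le h$, where $a,h>0$. Put $s(z)=\sup\{s:y(s)>z\}$, with $\sup\emptyset=0$. Then $\int_0^as(z)\,dz\le h$. By the definition of $\Phi$, $G(s)\le\Phi_h(a)(1/a+s/h)$. Therefore
$$\int y\,dG\le\int_0^aG(s(z))\,dz\le2\Phi_h(a).$$
The bound is trivial if $a$ or $h$ is zero. Thus $a_i(x)\le2\Phi_{h(x)}(a_{i-1}(x))$, and iteration gives the bound on $a_k$.

For the bound on $h$, Lemma 5 gives
$$\mathbb E[b(X_1)\phi_i(t)]\le120\,\mathbb E\sum_\pm\mathrm{KL}(p^\pm_{i,t}\|\bar p_{i,t})\le120\,\mathbb E\sum_\pm\mathrm{KL}(p^\pm_{i,t}\|p_t).$$
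The second step holds because a mixture minimizes the average divergence from its components. The packets inserted up to $t_i$ form a flow of size $i+1$ or $i$ ending at $t_i$. Convexity removes the average over $X_0$, and Lemma 3 gives
$$\lambda\int_{-\infty}^t\mathbb E[b(X_1)\phi_i(t)]\,dt_i\le480M/w .$$
Average over $t\in[0,T]$ and sum over $i$. ∎

**Lemma 7:** There is a non-increasing function $y\ge0$ on $(0,\infty)$, with $\int_0^\infty y\le4M/w$, such that
$$a_1(x)\le\frac{480\,y(x)}{b(x)}+\frac{4M\,\nu(x)}{w\mu}.$$

*Proof:* For $t_1<t\le T$ let $\kappa(t)=\sum_\pm\mathrm{KL}(p^\pm_{1,t}\|p_t)$, and let $\kappa(t)=0$ for $t>T$. By (P2), $\kappa$ is non-increasing. So is
$$y(s)=\frac\lambda T\int_{\mathbb R}\mathbb E\,\kappa(t_1+s)\,dt_1 .$$
Lemma 3 with $n=1,2$ gives $\int y\le4M/w$, and hence $y(\mu)\le4M/(w\mu)$.

Now take $t=t_2\le T$ and drop the subscripts. Let $p^\circ$ be defined like $\bar p$, but with $X_1$ conditioned to be at least $\mu$. Then $\bar p\ge p^\circ/2$. For $|d|\le s$ and $c,c'\ge0$,
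$$\frac{d^2}{s+c}\le\frac{d^2}{s+c'}+(c'-c)_+ .$$
Taking $c=\nu p^\circ/2$ and $c'=\nu p/4$ yields
$$\phi_1(t_2)\le4F_\nu(p^+,p^-;p)+\frac\nu2\int(p/2-p^\circ)_+ .$$
The function $\psi(u)=u\ln u-u+1$ exceeds $1/8$ on $[0,1/2]$. The last integral is therefore at most $4\int p\,\psi(p^\circ/p)=4\,\mathrm{KL}(p^\circ\|p)$. With Lemma 5,
$$\phi_1(t_2)\le480\,\kappa(t_2)/b(X_1)+2\nu(X_1)\,\mathrm{KL}(p^\circ\|p).$$
Set $X_1=x$, average over the key, and apply $(\lambda/T)\int_0^T dt_2$. The first term becomes $480y(x)/b(x)$. By convexity, the second becomes at most $\nu(x)\,\mathbb E[y(X)\mid X\ge\mu]\le\nu(x)y(\mu)$. ∎

### E. Proof of Theorem 2

For $G(x)>0$ put
$$f(x)=G(x)\min\Big\{\lambda,\frac{M}{xb(x)}\Big\},\qquad \bar f(x)=\sup_{z\ge x}f(z).$$

We first show that $V(f(x),M/b(x))\le R_k$. With $A=M/b(x)$ and $\tau_1=x$, the left side is the supremum over $\tau_2,\dots,\tau_k$ of the result of the $k$ steps $r\mapsto\min\{r,A/\tau_i\}G(\tau_i)$, started from $\lambda$. Each step multiplies by $G(\tau_i)$ and by a thinning factor at most one. Moving all the thinning factors to the start gives a point satisfying (2) with the same value.

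Since $b$ is non-increasing, $V(f(z),M/b(x))\le R_k$ for every $z\ge x$. Monotonicity and homogeneity then give, for all $u,h\ge0$,
$$V(u,h)\le R_k\Big(\frac{u}{\bar f(x)}+\frac{h\,b(x)}M\Big).\tag{8}$$

By Lemma 7, $a_1\le u+u'$, where $u=\min\{2\lambda,480y/b\}$ and $u'=4M\nu/(w\mu)$. Also $V(u+u',h)\le2V(u,h)+2u'$. Lemma 6 and (8) therefore give
$$\int a_k\,dG\le2^kR_k\Big(\int\frac{u}{\bar f}\,dG+\frac{480k}w\Big)+2^k\,\frac{8M}{w\mu}.\tag{9}$$

It remains to bound the integral on the right. Let $x^*$ be the supremum of those $x$ with $G(x)>0$ and $\lambda xb(x)\le M$, or $0$ if there are none. If $x^*>0$ then $x^*$ itself satisfies both conditions, because $b$ is non-increasing. In that case $\bar f\ge\lambda G(x^*)$ on $(0,x^*]$, and this interval contributes at most $2$.

For $x^*<x\le s$ with $G(x)>0$ we have $b(x)\bar f(x)\ge b(s)f(s)=MG(s)/s$. Hence
$$\int_{(x^*,s]}\frac{dG}{b\bar f}\le\frac sM .$$
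Decompose $y$ into its level sets, as in the proof of Lemma 6. The range $x>x^*$ then contributes at most $(480/M)\int y\le1920/w$.

Lemma 4 and (9) now give $J^{(0,\infty)}\le CT(R_k+M/\mu)$. Since also $J^{(0,\infty)}\le w\lambda T$, we may replace $M/\mu$ by $R_{\rm FS}$. The theorem follows from (3) and (6). ∎

## IV. THE EVICTION CASCADE EC

### A. Definition

We first describe the method with complete flow keys. Section IV-C replaces them by fingerprints.

**Definition:** A *cascade* has a rate $r\le\lambda$ and mean lifetimes $\sigma_1,\dots,\sigma_k$. Each flow is selected, by its key, with probability $r/\lambda$, and only packets of selected flows are processed. A SYN creates a record in stage 1. A record in stage $i$ is evicted at rate $1/\sigma_i$. If a packet with its key arrives first, it moves to stage $i+1$. A record that moves out of stage $k$ is deleted and counted as a *hit*.

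Let
$$q_i=\mathbb Ee^{-X/\sigma_i},\qquad Q_i=q_1\cdots q_i,\qquad Q_0=1.$$
A selected flow produces a hit with probability $\bar\theta_kQ_k$.

The $q_i$ can be measured, because every non-SYN packet is preceded by a gap with law $G$. *Calibrator $i$* is a one-stage cascade with mean lifetime $\sigma_i$ and rate $r_i=rQ_{i-1}$. In it, every selected packet creates a record, after being matched against the existing ones. A selected non-SYN packet then causes a hit with probability $q_i$.

**Definition:** EC consists of a cascade and its $k$ calibrators. Over the interval $I=[T/2,T]$ it counts the hits $H_0$ and selected SYNs $n_0$ of the cascade. It also counts the hits $H_i$ and selected non-SYN packets $n_i$ of calibrator $i$. Its estimate of $\bar\theta_k$ is
$$\frac{H_0}{n_0}\prod_{i=1}^k\frac{n_i}{H_i},\tag{10}$$
clipped to $[0,1]$, or $0$ if (10) is undefined.

Neither $G$ nor $\lambda$ appears in (10). They are used only for tuning.

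### B. Tuning

**Lemma 8:** Under (4) there are $r\le\lambda$, $\sigma_1\le\dots\le\sigma_k\le\mu$ and $b\in[1,1+\ln N]$ such that, with $A=M/b$,
$$rQ_{i-1}\sigma_i\le A\quad(1\le i\le k),\qquad rQ_k\ge R_k/C,\qquad \ln(1/Q_k)\le2kb .$$

*Proof:* Take a point satisfying (2) with value at least $R_k/2$, and set $b=b(\tau_1)$. For $i=2,\dots,k$ in turn, if $\tau_i<\tau_{i-1}$, multiply $r$ by $G(\tau_i)/G(\tau_{i-1})$ and raise $\tau_i$ to $\tau_{i-1}$. The value and the later constraints are unchanged, and the earlier constraints are relaxed. Constraint $i$ follows from constraint $i-1$. We may thus assume $\tau_1\le\dots\le\tau_k$.

The function $\sigma\mapsto\mathbb Ee^{-X/\sigma}$ increases continuously from $0$ to $1$, and is at least $G(\sigma)/e$. Choose $\sigma_i$ so that $q_i=\min\{G(\tau_i),1/2\}/e$. Then $\sigma_i\le\min\{\tau_i,\mu\}$ and $G(\tau_i)/(2e)\le q_i\le G(\tau_i)$. These give the three inequalities. Finally $G(\tau_1)\ge Q_k\ge TR_k/(CN)\ge1/N$, so $b\le1+\ln N$. ∎

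### C. Short Fingerprints without Bias

We can afford only $O(b)$ bits per record on average. False matches are then unavoidable, and their bias would dominate the error for large $T$. We cancel it by running each record at several precisions.

Use the key to assign each selected flow to one of $m=\lceil A/Q_k^2\rceil$ buckets, and to give it an infinite string of fair bits. Since keys are uniform, the selection, the bucket and the string can be made independent. In each of the $k+1$ structures, flows enter a bucket at rate at most $\varepsilon=r/m$. By Lemma 8,
$$\varepsilon\sigma_k\le Q_k .\tag{11}$$

A new record draws an independent *depth* $L\ge0$ with $\Pr\{L\ge l\}=2^{-l}$. It stores its bucket, the first $2L$ bits of its string, and $L+1$ copies of its stage number. Copy $l$, for $0\le l\le L$, regards a packet as a match if the bucket and the first $2l$ bits agree. The copies share one Poisson clock per stage. Clock $i$ has rate $1/\sigma_i$ and evicts the copies then in stage $i$. The record is deleted when all its copies have finished.

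A hit in $I$ by copy $l$ adds $2^L$ to the hit counter if $l=L$, and adds $-2^l$ otherwise. If $Y_l$ indicates such a hit, the record contributes
$$Y=Y_0+\sum_{l=1}^L2^l(Y_l-Y_{l-1}).$$
The clocks are memoryless, so they can be attached to positions in the list of records and supplied by the seed. Depths are also read from the seed, indexed by a count of the records created. No timestamps are stored.

Let $H_i^\infty$ be the hit count that complete keys would give with the same clocks, and put $r_0=r$.

**Lemma 9:** $\mathbb E(H_i-H_i^\infty)^2\le Cr_iTQ_k$ for $0\le i\le k$.

*Proof:* Starting at the creation of a record, wait for its first clock to ring, then for its second, and so on through its stages. Call the total wait its *horizon* $\Delta$. Every copy has finished within the horizon. Moreover $\Delta$ is independent of the traffic, and $\mathbb E\Delta\le k\sigma_k$.

Define $Y_l$ for all $l$, irrespective of $L$, and let $Y_\infty$ be the indicator for complete keys. Then $Y_l=Y_\infty$ unless a packet of another flow matches at level $l$ within the horizon. Given the record's own flow, Mecke's formula and (11) bound the probability of this by $4^{-l}\varepsilon D\,\mathbb E\Delta\le C4^{-l}Q_k$. In particular $Y_l=Y_\infty$ for all large $l$, and
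$$Y-Y_\infty=\sum_{l\ge1}\big(2^l1\{L\ge l\}-1\big)(Y_l-Y_{l-1}).$$
By Minkowski's inequality, the $L^2$ norm of this sum is at most $C\sum_l2^{l/2}2^{-l}\sqrt{Q_k}\le C\sqrt{Q_k}$.

Given the traffic and the clocks, the errors $Y-Y_\infty$ have mean zero and are independent across records, since each depends only on its own depth. The expected number of records is at most $r_iDT$. ∎

### D. Variance

**Theorem 10:** Under (4), a suitably tuned EC is an $M$-bit method, and it estimates $\bar\theta_k$ with mean square error at most $C/(TR_k)$ on $\Theta$. With the same tuning, the bound holds if the true flow rate lies in $[\lambda/2,2\lambda]$ and the true gap distribution function lies between $G/2$ and $2G$.

*Proof:* Appendix B shows that the tuning of Lemma 8 uses at most $C_1M$ bits throughout $[0,T]$, except with probability $C/N$. We tune for $M/C_1$ bits, which costs a constant factor in $R_k$, and output $0$ on overflow. The error is at most one and $R_k\le\lambda$, so events of probability $C/N$ may be discarded.

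Let $H_i^*$ be the hit count for complete keys if the structure had been running since time $-\infty$. It differs from $H_i^\infty$ only if a record created before $0$ makes a hit in $I$. Since all $\sigma_i\le\mu$, this has probability at most $DNe^{-T/(2\mu)}\le1/N$.

The variables $n_0$ and $H_0^*$ are Poisson, with means $rT/2$ and $\bar\theta_kQ_krT/2$, and $\bar\theta_k\ge w$. By Lemma 9, the relative errors of $n_0$ and $H_0$ have second moment at most $C/(rTQ_k)$ off the discarded events.

For calibrator $i$, the difference $H_i^*-q_in_i$ is a sum over selected flows of
$$\sum_{j\ge2}1\{t_j\in I\}(\chi_j-q_i),$$
where $t_j$ is the time of the flow's $j$-th packet and $\chi_j$ indicates that it causes a hit. Integrating over the start time shows that the total has mean zero. Its variance is $r_i$ times the average, over the flow size, of
$$\sum_{j,l}\mathbb E\big[(T/2-|t_l-t_j|)_+(\chi_j-q_i)(\chi_l-q_i)\big].$$
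For $j<l$, the variable $\chi_j$ depends only on the gap and clock preceding packet $j$. It is independent of $(t_l-t_j,\chi_l)$, so the cross terms vanish. The variance is therefore at most $r_iTDq_i$. Only the mean flow size has been used.

Next, $n_i$ is at least the number of selected second packets in $I$, which is Poisson with mean at least $wr_iT/2$. Thus $n_i\ge wr_iT/4$ except with probability $C/(r_iT)\le C/(rTQ_k)$. Discard this event too. By Lemma 9, the relative error of $H_i/n_i$ as an estimate of $q_i$ then has second moment at most
$$\frac{C}{r_iTq_i}=\frac C{rTQ_i}\le\frac C{rTQ_k}.$$

The error of the clipped estimate (10) is at most $C$ times the sum of the absolute values of these $k+2$ relative errors. If they are all below $1/2$ this follows from the mean value theorem, and otherwise it is trivial. Since $rQ_k\ge R_k/C$, the bound follows.

For the last claim, note that $q_i=\int_0^\infty G(\sigma_iu)e^{-u}du$. The true rates and survival probabilities are thus within a factor of two of their nominal values, which changes only the constants above and in Appendix B. ∎

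The proof applies equally to $\bar\theta_j$ and $R_j$ for $1\le j<k$. We have $\theta_k=\bar\theta_{k-1}-\bar\theta_k$, $\bar\theta_0=1$ and $R_{k-1}\ge R_k$. Two copies of EC, sharing the memory, therefore give the upper bound of Theorem 1.

## V. COMPARING THE OPTIMUM WITH FS

### A. The $\alpha$ Dependence of $R_k$

**Theorem 11:** Fix $G$.

(i) The ratios $R_k/R_{\rm FS}$ are bounded over all $k\ge1$, $\lambda$ and $M$ if and only if $G(\tau)=O(\tau\ln(1/\tau))$ as $\tau\to0$.

(ii) Suppose $G(\tau)\asymp\tau^\gamma$ as $\tau\to0$, with $0<\gamma<1$, and put $\beta=(1-\gamma)^k$. For $\alpha\ge2$, with constants depending on $G$ and $k$,
$$R_k\asymp R_{\rm FS}\ \frac{\alpha^{\beta}}{(\ln\alpha)^{1-\beta}} .$$

*Proof:* Choose the unit of time so that $\mu=1$.

(i) By (3) it suffices to consider $R_1$. It is at most $\lambda$, and as $\lambda\to\infty$ it increases to $M\sup_\tau G(\tau)/(\tau b(\tau))$. So the ratios are bounded exactly when this supremum is finite. The function $g/(1+\ln(1/g))$ is increasing on $(0,1]$. At $g=c\tau\ln(1/\tau)$ it is asymptotic to $c\tau$ as $\tau\to0$. The criterion follows.

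(ii) Take a point satisfying (2). Put $b=b(\tau_1)$, $A=M/b$, and $u_i=(r/A)\prod_{j\le i}G(\tau_j)$. Constraint $i$ reads $\tau_i\le1/u_{i-1}$, so $u_i\le Cu_{i-1}^{1-\gamma}$. The value $Au_k$ is therefore at most $CAu_0^\beta$, where $u_0\le\min\{\alpha b,1/\tau_1\}$.

If $\tau_1\ge\alpha^{-1/2}$, the value is at most $CM\alpha^{\beta/2}$. Otherwise $b\ge(\ln\alpha)/C$, and the value is at most $CM\alpha^\beta b^{\beta-1}$. Both cases give the upper bound.

For the lower bound, redefine $A=M/(c\ln\alpha)$ with $c$ a large constant. Take $r=\lambda$ and $\tau_i=\min\{1,1/u_{i-1}\}$. Then $u_0=c\alpha\ln\alpha$ and $b(\tau_1)\le c\ln\alpha$, so (2) holds. Induction gives $u_i\ge(\alpha\ln\alpha)^{(1-\gamma)^i}/C$. ∎

Part (i) covers exponential and deterministic gaps, and all gaps of bounded density. For these, no combination of sampling and sketching improves on the order of the FS benchmark.

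Part (ii) covers gamma and Weibull gaps of shape below one. At shape $0.6$, the exponents for $\theta_1,\theta_2,\theta_3$ are $0.4$, $0.16$ and $0.064$. The logarithm is the cost of telling flows apart, and Theorem 2 shows that every method pays it.

### B. The Spectrum for Bounded Flow Sizes

In [1] the Fisher information of an overloaded counter array is described by a spectrum of powers of the load. The optimum over all methods has a spectrum too.

**Theorem 12:** Let $W\ge3$ and $0<w\le1/(2W)$. Let $\boldsymbol\theta$ range over distributions on $\{1,\dots,W\}$ with all $\theta_n\ge w$. For a non-constant $\mathbf a\in\mathbb R^W$, let $d$ be the largest $j\le W-2$ with $a_j-2a_{j+1}+a_{j+2}\ne0$, or $0$ if there is none. Under (4), the minimax mean square error of $M$-bit methods for $\mathbf a^T\boldsymbol\theta$ is of order $1/(TR_d)$. All constants depend only on $W,w,\mathbf a$.

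*Proof:* For $d\ge1$, apply Theorem 2 with $k=d$, and the van Trees inequality along $\mathbf v$ through the uniform distribution. For $d=0$, the flows with a packet in $[0,T]$ have expected number at most $WN$. They carry Fisher information $O(N)$ in any fixed direction, which gives the lower bound.

For the upper bound, write $\mathbf a^T\boldsymbol\theta=a_1+\sum_{j=1}^{W-1}(a_{j+1}-a_j)\bar\theta_j$. The coefficients are equal for $j>d$. So $\mathbf a^T\boldsymbol\theta$ is a linear combination of $1$, the mean flow size, and $\bar\theta_1,\dots,\bar\theta_d$. The ratio of the packet count to the SYN count, clipped to $[1,W]$, estimates the mean with mean square error $O(1/N)$. Theorem 10 and (3) handle the other terms. ∎

### C. When Timing Depends on Size

EC extrapolates from flows with short gaps to all flows. The next result shows that the assumption permitting this is needed by any method that beats the benchmark in the long run.

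**Theorem 13:** Let $0<\delta\le1$. Enlarge the model so that the gap vector of a flow of size $n$ may have any density with values in $[1-\delta,1+\delta]$ with respect to $G^{\otimes(n-1)}$. Over this model, with $\boldsymbol\theta\in\Theta$, every $M$-bit method has worst-case mean square error for $\theta_k$ at least
$$\frac{1}{C\,(TR_{\rm FS}+\delta^{-2})}.$$

*Proof:* Start from $\boldsymbol\theta$ uniform on $\{1,\dots,k+2\}$, and use (5) with $\mathcal X=[\mu,\infty)$ and $|\rho|\le\delta$. The intensity of flows of each size changes by a factor within $1\pm|\rho|/4$, so the traffic stays in the enlarged model. The value of $\theta_k$ changes by $\rho w\Pr\{X\ge\mu\}/4$, where the probability is at least $1/2$.

At every such $\rho$, the traffic contains flows of each size $n\le k+2$, with i.i.d. gaps, at rate $3w\lambda/2$. It therefore splits into uncorrelated probes of rate $w\lambda$, ordinary flows of each such size at rate $w\lambda/2$, and an independent Poisson remainder. This is all that Lemmas 3–7 use. They bound the Fisher information about $\rho$ by
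$$wT\int_{[\mu,\infty)}a_1\,dG\le CT\min\{\lambda,M/\mu\},$$
since $y(x)\le4M/(w\mu)$ for $x\ge\mu$. Apply the van Trees inequality. ∎

## VI. CONCLUSIONS

For Bartlett–Lewis traffic, and under (4), we have found the order of the least error with which $M$ bits can measure $\theta_k$. The optimal combination of sampling and sketching selects flows by key, stores short fingerprints, and evicts in stages. Whether it outperforms Flow Sampling is decided by the gap distribution near zero. When short gaps are sufficiently common it does so by a power of the load, provided timing is independent of flow size.

The constants in our bounds grow exponentially with $k$, so the results are most informative for the head of the distribution. We have not optimized processing time or tested EC on traces. Sharp constants, and the regime where $k$ grows with the load, remain open.

## APPENDIX

### A. Proof of Lemma 5

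Since $(p-p')^2\le2(p-p'')^2+2(p'-p'')^2$ and $\mathrm{KL}(p\|p'')=\int p''\psi(p/p'')$, it suffices to show that for $u\ge0$
$$(1+2\ln\nu)\,\frac{(u-1)^2}{u+\nu}\le60\,\psi(u).$$

Suppose $u\le e^2\sqrt\nu$. Taylor's theorem gives $(u-1)^2\le2\max\{1,u\}\psi(u)$, so the fraction is at most $2e^2\psi(u)/\sqrt\nu$. Now use $1+2\ln\nu\le4\sqrt\nu$ and $8e^2<60$.

Suppose $u>e^2\sqrt\nu$. The fraction is at most $u$, while $\psi(u)\ge u(\ln u-1)\ge u(1+2\ln\nu)/4$. ∎

### B. Memory Use of EC

It suffices to treat one of the $k+1$ structures. Divide the buckets into $\lceil A\rceil$ blocks of at most $\lceil m/A\rceil$ buckets each. List the records block by block, with one delimiter bit per block. By Lemma 8, the position of a bucket within its block takes at most $Cb$ bits. We can therefore charge each record $C(b+L)$ bits.

*Mean.* A record lives no longer than it would with complete keys, unless a packet of another flow reaches its bucket within its horizon. The resulting bound on its lifetime is independent of $L$. In the cascade, the bound has mean at most
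$$\sum_iQ_{i-1}\sigma_i+\varepsilon D\,\mathbb E\Delta^2\le\sum_iQ_{i-1}\sigma_i+C\sigma_kQ_k\le CA/r,$$
by (11) and Lemma 8. In calibrator $i$ it has mean at most $C\sigma_i$, and records are created at rate at most $r_iD$. In either case, the expected charge at any fixed time is at most $CAb=CM$.

*One bucket.* The expected number of records ever created is at most $DN$. Except with probability $C/N$, there are at most $N^2$ of them and all have $L\le2\log_2N$. All counters then fit in $C\ln N$ bits.

A flow has at most one record at a time. When a record is created, consider the other flows in its bucket which have a record whose horizon has not expired. By Mecke's formula their number is Poisson, with mean at most $\varepsilon D\,\mathbb E\Delta\le C$. It exceeds $C\ln N$ with probability at most $N^{-2}$. Hence, except with probability $C/N$, no bucket is ever charged more than $\Gamma=C\ln^2N$ bits.

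*All buckets.* At a fixed time, the charges of different buckets are independent. Let $\Sigma$ be their sum after each is truncated at $\Gamma$, so that $\mathbb E\Sigma\le C_0M$ for a constant $C_0$. Since $e^u\le1+2u$ on $[0,1]$, we have $\mathbb Ee^{\Sigma/\Gamma}\le e^{2C_0M/\Gamma}$. By (4),
$$\Pr\{\Sigma>(2C_0+1)M\}\le e^{-M/\Gamma}\le N^{-2}.$$

The charge increases only when a record is created, and the other buckets are independent of that creation. A union bound over the creations, whose expected number is at most $DN$, shows that the total memory stays below $C_1M$ throughout $[0,T]$, except with probability $C/N$. ∎
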